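\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smax}{\sigma_{\max}}

\begin{document}

\title{Sharp Minimax Bounds for Selecting and Reporting the Winner\\ from Any Number of Test Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose $M$ candidates are scored on $n$ test items, and only bounds $\sigma_j^2$ on the variances
of the item scores are known. Ranking by averages has worst-case optimism and regret of order
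$\sqrt V$, where $V=\sum_j\sigma_j^2/n$. We determine what the best use of the score matrix
achieves. For an explicit scale $\delta$, the minimax error in reporting the best mean is
$(1+o(1))\delta$, and the minimax regret of selection is $(1+o(1))c_n\delta$, where
$c_n=(2n-1)^{1-1/(2n)}/(2n)$. The limit is that of many candidates, none dominant, and it is uniform
in $n\ge1$ and in the variances. For equal variances $\delta$ runs from $\sigma\sqrt{2\log M/n}$ to
$\sigma M^{1/(2n)}$, while every procedure that sees only averages pays order $\sigma\sqrt{M/n}$.
The constants are sharp under arbitrary dependence and under nonnegative correlation. Independence
lowers the regret constant for each fixed $n$, and its advantage vanishes as $n$ grows. The worst
case for fixed $n$ is built from random hyperplanes over a finite ring.
\end{abstract}

\section{Introduction}

\paragraph{The Problem.}
A benchmark produces an $M\times n$ matrix, with one row per candidate and one column per test
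item. From it one must choose a candidate and state how good the best candidate is. Assume only
that the columns are i.i.d.\ and that the entries of row $j$ have variance at most $\sigma_j^2$.
How much of the winner's curse is unavoidable?

\paragraph{What Is Known.}
The usual procedure takes the largest row average. Its bias and regret are at most $c\sqrt V$, with
$V=\sum_j\sigma_j^2/n$. \citet{aven1985} gives $c=\sqrt{(M-1)/M}$ under arbitrary dependence.
\citet{vbm2026} obtain the sharp values $(M-1)/M$ for nonnegatively correlated scores and
$\sqrt{(M-1)/(2M)}$ for independent ones. Separately, robust mean estimators and a union bound give
errors of order $\smax\sqrt{\log M/n}$ when $\log M$ is small compared with $n$
\citep{catoni2012,bjl2015}.

\paragraph{The Gap.}
The first group of results is sharp for one procedure and does not compare it with others. The
second gives a better order in part of the range, but the union bound loses a constant factor in
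the regret, and sub-Gaussian estimation is impossible once $\log M$ is much larger than $n$
\citep{dllo2016}. To our knowledge the minimax constants have not been determined in either range.
Nor has it been determined whether the dependence class matters to an optimal procedure.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Selection} (main result, Theorem~\ref{thm:select}). The minimax regret is
  asymptotic to $c_n\delta$, where $\delta$ solves the single equation~\eqref{eq:delta}. This holds
  uniformly over the number of items and over variance profiles with no dominant candidate.
\item \textbf{Reporting} (Theorem~\ref{thm:report}). The least possible sum of worst-case
  overstatement and worst-case understatement of the best mean is asymptotic to $\delta$.
\item \textbf{Independent noise} (Theorem~\ref{thm:indep}). Independence strictly lowers the regret
  constant for each fixed $n$. As $n\to\infty$, all three dependence classes have the same limits.
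\item \textbf{Consequences.} Both minimax values are determined up to universal factors for every
  $M$, $n$ and variance profile (Corollary~\ref{cor:all}). The order $\sqrt V$ is the cost of
  averaging: no function of the averages improves on it (Proposition~\ref{prop:avg}), whereas with
  equal variances two items already reduce $M^{1/2}$ to $M^{1/4}$.
\end{enumerate}

\paragraph{Method Summary.}
For large $n$ each candidate receives a conservative score, which is a low order statistic or the
root of an estimating equation built from two tangent quadratics. For fixed $n$ the optimal rule
applies a regularized maximum to each candidate's worst item. The matching lower bound needs i.i.d.\
items on which exactly $2n-1$ poor candidates look perfect. We obtain them by letting candidates be
points and items be hyperplanes, since $n$ generic hyperplanes in $n$-space meet in one point.

\section{Setup and the Transfer Lemma}\label{sec:setup}

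There are $M\ge2$ arms and $n\ge1$ items. The vectors $(X_{1t},\dots,X_{Mt})$, $t=1,\dots,n$, are
i.i.d.\ with an unknown law $P$. The means $\mu_j$ are arbitrary, $\mu^*=\max_j\mu_j$, and
$\Var X_{jt}\le\sigma_j^2$ for known $\sigma_j>0$. The \emph{dependence class} restricts the
coordinates of $P$: they are arbitrary, pairwise nonnegatively correlated, or independent. The last
class describes the design in which each candidate has its own items.

A \emph{selection rule} returns an arm $I$ and a \emph{report} returns a number $T$. Both may use
the whole matrix and may be randomized. With suprema over a given class, define
\[
R=\inf_I\,\sup_P\,\E[\mu^*-\mu_I],\qquad
B=\inf_T\Bigl(\sup_P\E(T-\mu^*)^++\sup_P\E(\mu^*-T)^+\Bigr).
\]
We call $R$ the minimax regret and $B$ the minimax reporting error. The second term of $B$ is
needed because optimism alone can be removed by reporting a very low number.

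\begin{lemma}[transfer]\label{lem:transfer}
Let $T_1,\dots,T_M$ be statistics such that, for every $P$ in the class,
$\sum_j\E(T_j-\mu_j)^+\le A_1$ and $\max_j\E(\mu_j-T_j)^+\le A_2$. Then $B\le A_1+A_2$ and
$R\le A_1+A_2$, by reporting $\max_jT_j$ and selecting $\argmax_jT_j$.
\end{lemma}

Define an increasing bijection $D$ of $[0,\infty)$ by
\[
D(2\sinh a)=2a\tanh a,\qquad a\ge0 .
\]
By \citet[Theorem~2]{ns2020}, $D(x)$ is the least relative entropy between two laws of unit
variance whose means differ by $x$. This explains its appearance, though our proofs do not use the
fact. Let $\delta>0$ be the unique solution of
\begin{equation}\label{eq:delta}
\sum_{j=1}^M\exp\bigl(-nD(\delta/\sigma_j)\bigr)=1 .
\end{equation}
Write $w_j$ for the $j$th term and $w=\max_jw_j$. For equal variances, $w=1/M$. A statement ``as
$w\to0$'' is uniform: its error is below any given $\varepsilon$ for all $n$, $M$ and $(\sigma_j)$
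for which $w$ is below a threshold depending only on $\varepsilon$.

\section{Main Results}\label{sec:main}

The first result concerns one arm and supplies the statistics for Lemma~\ref{lem:transfer}.

\begin{theorem}[conservative score]\label{thm:score}
For every $\varepsilon\in(0,1)$ there is $m_0$ with the following property. Let
$\min(n,\ell)\ge m_0$ and $nD(\delta/\sigma)=\ell$. Then there is a statistic $T$ of $n$ i.i.d.\
observations such that, for every law with mean $\mu$ and variance at most $\sigma^2$,
\[
\E(T-\mu)^+\le\varepsilon e^{-\ell}\delta,\qquad \E(\mu-T)^+\le(1+\varepsilon)\delta .
\]
\end{theorem}

\begin{theorem}[reporting]\label{thm:report}
Under arbitrary dependence, and under pairwise nonnegative correlation,
$B=(1+o(1))\,\delta$ as $w\to0$.
\end{theorem}

\begin{theorem}[selection; main result]\label{thm:select}
Under arbitrary dependence, and under pairwise nonnegative correlation,
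\[
R=(1+o(1))\,c_n\,\delta\quad\text{as }w\to0,\qquad c_n=\frac{(2n-1)^{1-1/(2n)}}{2n}.
\]
\end{theorem}

For fixed $n$ the optimal rule is easy to state. Put $U_j=\min_tX_{jt}$ and
$s=(\sum_j\sigma_j^{2n})^{1/(2n)}$. Select arm $j$ with probability
$((U_j-\theta)^+/\lambda)^{2n-1}$, where $\lambda$ is an explicit multiple of $s$ and $\theta$ makes
the probabilities sum to one. Appendix~\ref{app:upper} shows that its regret is at most
$c_ns+\smax\sqrt n$ for all values of the parameters.

\emph{Proof structure.} It suffices to treat $n\to\infty$ and fixed $n$. For $n\to\infty$ the upper
bounds come from Theorem~\ref{thm:score} and the lower bounds from independent two-point laws
(Appendices~\ref{app:score} and~\ref{app:many}). For fixed $n$ the lower bounds
(Appendix~\ref{app:lower}) have three parts: (i) arms of different variances are packed into slabs
that tile one finite geometry; (ii) the numbers of rows of each pattern are shown to be
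deterministic up to bounded shifts; (iii) a negligible share of independent arms hides these shifts.

\begin{theorem}[independent noise]\label{thm:indep}
Consider the independent class.
\begin{enumerate}
\item[(a)] As $w\to0$ and $n\to\infty$, at any relative rate, $B\sim R\sim\delta$.
\item[(b)] For fixed $n$ and $w\to0$, we have $\liminf B/\delta\ge1-1/e$ and
\[
\kappa_n\le\liminf R/\delta\le\limsup R/\delta<c_n,\qquad
\kappa_n=\max_{\Lambda>0}\ \Lambda^{-1/(2n)}\Bigl(1-\frac{1-e^{-\Lambda}}{\Lambda}\Bigr).
\]
\end{enumerate}
\end{theorem}

Table~\ref{tab:const} shows how quickly the classes merge. With ten items, independence can lower
the limiting regret by less than $0.3\%$.

\begin{table}[ht]
\centering
\caption{Limits of $R/\delta$ as $w\to0$, rounded to three decimals.}\label{tab:const}
\begin{tabular}{lcccccc}
\toprule
items $n$ & 1 & 2 & 3 & 5 & 10 & $\to\infty$\\
\midrule
arbitrary or $\Cov\ge0$ (exact, $c_n$) & 0.500 & 0.570 & 0.637 & 0.722 & 0.820 & 1\\
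independent (lower bound, $\kappa_n$) & 0.402 & 0.536 & 0.620 & 0.715 & 0.818 & 1\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[equal variances]\label{cor:equal}
Let $\sigma_j=\sigma$ for all $j$, and let $2a\tanh a=(\log M)/n$. In the two classes of
Theorem~\ref{thm:select}, as $M\to\infty$ and uniformly in $n\ge1$,
\[
B\sim2\sigma\sinh a,\qquad R\sim 2c_n\sigma\sinh a .
\]
In particular $R\sim\sigma\sqrt{2\log M/n}$ if $\log M=o(n)$, and $R\sim c_n\sigma M^{1/(2n)}$ if
$n=o(\log M)$.
\end{corollary}

\begin{corollary}[all sizes]\label{cor:all}
There is a universal constant $C$ such that, in each of the three classes and for all $M\ge2$,
$n\ge1$ and $(\sigma_j)$, both $B$ and $R$ lie within a factor $C$ of
$\max(\delta,\smax/\sqrt n)$.
\end{corollary}

\section{Averages and the Cross-Validation Estimator}\label{sec:cv}

\begin{proposition}[cost of averaging]\label{prop:avg}
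Restrict rules and reports to possibly randomized functions of the $M$ row averages. If
$\smax^2/\sum_j\sigma_j^2\to0$, then, uniformly in $n$ and already in the independent class,
\[
R\ge(\kappa_1-o(1))\sqrt V,\qquad B\ge(1-1/e-o(1))\sqrt V .
\]
\end{proposition}

The ceilings of \citet{vbm2026} are therefore of the best order available from a table of
averages. For equal variances and $\log M=o(n)$, keeping the item scores improves the worst case by
a factor of order $\sqrt{M/\log M}$.

A cross-validation estimator \citep{vanhasselt2013} selects an arm on $n$ items and reports an
independent unbiased estimate of its mean. Its bias for $\mu^*$ is minus the regret of the
selection. Thus $R$ is also the least worst-case absolute bias of any estimator of this form, and
Theorem~\ref{thm:select} evaluates it.

\section{Related Work}

\paragraph{Moment Bounds for the Maximum.}
Our starting point is \citet{vbm2026}, from whom we take the dependence classes and the two
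evaluation designs. Their bounds continue those of \citet{gumbel1954}, \citet{hd1954} and
\citet{aven1985}. That work maximizes over the noise for a fixed procedure. Here the procedure is
optimized too.

\paragraph{Mean Estimation under Finite Variance.}
\citet{catoni2012} and \citet{lv2021} attain the Gaussian deviation constant for one mean at
confidence levels $e^{-o(n)}$. \citet{bjl2015} apply Catoni's estimator to risk minimization. The
idea of bounding the exponential of an influence function by a quadratic is Catoni's. In
Theorem~\ref{thm:score} we make the bound tangent at the atoms of the extremal pair of
\citet{ns2020}, in the spirit of the least favorable pairs of \citet{huber1965}. We also use the
median of means \citep{ny1983}. Relative entropy governs optimal conservative prediction in
\citet{vpek2021} and heavy-tailed best-arm identification in \citet{ajg2020}. There the decision
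problem is fixed and the error probability tends to zero.

\paragraph{Minimax Selection.}
The regret criterion is that of statistical treatment choice \citep{manski2004}.
\citet{stoye2009} solves the two-treatment problem with bounded outcomes. For known noise laws,
\citet{joo2025} studies minimax rules in location families and \citet{mmw2022} give a
constant-factor approximation under independence. Our rule for fixed $n$ applies the entmax map
\citep{pnm2019}, which is sparsemax \citep{ma2016} at $n=1$, to the row minima.

\paragraph{Lower-Bound Tools.}
Appendix~\ref{app:many} uses the standard truncation of likelihood ratios \citep{vh1994,is2003}.
Random affine maps over finite fields are a classical source of limited independence
\citep{joffe1974}. We use them to fix the number of rows that look perfect.

\section{Limitations}

The sharp constants are limits as $w\to0$. We give no rate, and they should not be read as accurate
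values for small pools. The independent constants at fixed $n$ are bounded but not determined. The
procedures need the variance bounds, and they do not exploit bounded scores or known strong
correlations. The criterion $B$ controls the signed bias of a report, but our lower bound on $B$
does not exclude a smaller signed bias obtained by cancellation. There is no numerical study, and
the proofs have not been machine-checked.

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Notation and the Transfer Lemma}\label{app:notation}

\subsection{Lemma~\ref{lem:transfer} (Transfer)}

Let $j^*$ be a best arm and $I=\argmax_jT_j$. Then
\[
T_I-\mu^*\le T_I-\mu_I\le\sum_j(T_j-\mu_j)^+,\qquad
\mu^*-T_I\le(\mu_{j^*}-T_{j^*})^+ .
\]
Taking expectations bounds $B$. Adding the bounds on $T_I-\mu_I$ and $\mu^*-T_I$ bounds $R$. \qed

\subsection{The Function $D$}

Directly from the definition,
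\begin{equation}\label{eq:Dasym}
D(x)\le x^2/2,\qquad D(x)\sim x^2/2\quad(x\to0),\qquad D(x)=2\log x+o(1)\quad(x\to\infty).
\end{equation}
We also need, for $0<\varepsilon<1$,
\begin{equation}\label{eq:Dgap}
D(x)-D((1-\varepsilon)x)\ge\tfrac{\varepsilon}{3}\min(1,D(x)).
\end{equation}
To see this, put $x=2\sinh a$. Since $\sinh^2a\ge D/2$,
\[
\frac{dD}{d\log x}\ge2\tanh^2a\ge\frac{2D}{D+2}\ge\tfrac23\min(1,D).
\]
If $D((1-\varepsilon)x)\ge D(x)/2$, integrate over the interval from $\log((1-\varepsilon)x)$ to
$\log x$, whose length is at least $\varepsilon$. Otherwise the left side of \eqref{eq:Dgap}
exceeds $D(x)/2$.

\subsection{Two Priors and Two Regimes}\label{app:regimes}

Take two priors on laws in the class, with $\mu^*\le m_0$ under the first and $\mu^*\ge m_1>m_0$
under the second. Suppose the resulting laws of the data have total variation distance
$d_{\rm TV}$. Integrating $(T-m_0)^++(m_1-T)^+\ge m_1-m_0$ against the minimum of these laws gives
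\begin{equation}\label{eq:twoprior}
B\ge(m_1-m_0)(1-d_{\rm TV}).
\end{equation}

Every sequence of problems with $w\to0$ has a subsequence on which $n\to\infty$ or $n$ is constant.
The uniform statements therefore follow from these two cases. In the first, $c_n\to1$. In the
second, $\delta/\smax\to\infty$, so \eqref{eq:Dasym} gives $w_j=(1+o(1))(\sigma_j/\delta)^{2n}$
uniformly in $j$. Hence
\begin{equation}\label{eq:s}
\delta\sim s:=\Bigl(\sum_j\sigma_j^{2n}\Bigr)^{1/(2n)},\qquad \smax=o(s)
\qquad(n\text{ fixed},\ w\to0).
\end{equation}

\section{Theorem~\ref{thm:score} (Conservative Score)}\label{app:score}

Scale so that $\sigma=1$, and put $m=\min(n,\ell)$. It suffices to construct $T$ eventually along
any sequence with $m\to\infty$ on which $\ell/n$ either tends to infinity or stays bounded. All
estimates below are uniform over the law of the observations $X_1,\dots,X_n$.

\subsection{The Case $\ell/n\to\infty$}

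Put $y=\ell/(2n)$, so $\delta\sim e^y$ by \eqref{eq:Dasym}. Let $r=\lceil n/y^2\rceil$ and
$k=n-r+1$, and let $U$ be the $r$th smallest observation. Some $k$ observations are at least $U$,
and some $r$ are at most $U$. Thus
\[
((U-\mu)^+)^{2k}\le\sum_{|S|=k}\prod_{t\in S}(X_t-\mu)^2,\qquad
r\,((\mu-U)^+)^2\le\sum_t(X_t-\mu)^2 .
\]
Taking expectations,
\begin{equation}\label{eq:order}
\E((U-\mu)^+)^{2k}\le\binom nk,\qquad \E(\mu-U)^+\le\sqrt{n/r}.
\end{equation}
Since $(r-1)/n<y^{-2}$, we have $\log\binom nk=o(n)$ and $\ell/(2k)=y+O(1/y)$. Therefore
$\bigl(\binom nke^\ell\bigr)^{1/(2k)}\sim\delta$.

Let $\theta=(1+\varepsilon/2)\delta$ and $T=U-\theta$. Using
$(x-\theta)^+\le\theta^{1-2k}(x^+)^{2k}$ and $k\to\infty$,
\[
\E(T-\mu)^+\le\theta e^{-\ell}\Bigl(\frac{1+o(1)}{1+\varepsilon/2}\Bigr)^{2k}=o(e^{-\ell}\delta).
\]
Also $\E(\mu-T)^+\le\theta+y=\theta+o(\delta)$.

\subsection{The Influence Function}

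\begin{lemma}\label{lem:psi}
Let $a>0$ and $b=2a$. There is a nondecreasing function $\psi$, with Lipschitz constant at most
$b+\sinh b$, such that every random variable $Y$ with $\E Y^2\le1$ satisfies
\[
\E Y=-\tanh a\ \Longrightarrow\ \E e^{\psi(Y)}\le1,\qquad
\E Y=\tanh a\ \Longrightarrow\ \E\psi(Y)\ge2a\tanh a .
\]
\end{lemma}

\begin{proof}
Put $\gamma_+=\frac12(\cosh b-b/\sinh b)$ and $\gamma_-=\frac12(b\coth b-1)$. Then
$0<\gamma_-\le\gamma_+$, the second inequality being equivalent to $b\le\sinh b$. Define
\[
F_+(y)=\cosh b+y\sinh b+\gamma_+(y^2-1),\qquad F_-(y)=by-\gamma_-(y^2-1).
\]
The functions $F_+$ and $e^{F_-}$ both take the value $e^{\pm b}$ at $y=\pm1$. Both have derivative
$e^b-b/\sinh b$ at $1$ and $b/\sinh b-e^{-b}$ at $-1$.

So $g=F_+e^{-F_-}$ has $g(\pm1)=1$ and $g'(\pm1)=0$. Now $g'$ is $e^{-F_-}$ times a cubic with
leading coefficient $2\gamma_+\gamma_->0$, and by Rolle's theorem the third root of that cubic lies
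in $(-1,1)$. The signs of $g'$ are therefore $-,+,-,+$, and $g\ge1$. That is, $e^{F_-}\le F_+$ on
$\mathbb R$.

Let $y_0=-\sinh b/(2\gamma_+)<0$ be the minimizer of $F_+$, and let $y_1=b/(2\gamma_-)>0$ be the
maximizer of $F_-$. Set $\psi=F_-$ on $[y_0,y_1]$ and extend it continuously by constants. Then
$\psi$ is nondecreasing, $\psi\ge F_-$ and $e^\psi\le F_+$. Its Lipschitz constant is
$F_-'(y_0)\le b+\sinh b$. In the first case $\E F_+(Y)\le\cosh b-\tanh a\sinh b=1$. In the second,
$\E F_-(Y)\ge b\tanh a$.
\end{proof}

\subsection{The Case $\ell\le Kn$}

Here $K\ge1$ is fixed, so $\ell/K\le m\le\ell$ and $\delta$ is bounded.

\textbf{Step 1 (bounds in probability).}
Let $\delta_1=\delta/(1-\varepsilon/3)\le(1+\varepsilon/2)\delta$, define $a$ by
$2\sinh a=\delta_1$, and put $u=\varepsilon m/18$. By \eqref{eq:Dgap}, $nD(\delta_1)\ge\ell+2u$.
With $\psi$ from Lemma~\ref{lem:psi}, set
\[
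G(\theta)=\sum_{t=1}^n\psi\Bigl(\frac{X_t-\theta-\sinh a}{\cosh a}\Bigr),\qquad
T_0=\sup\{\theta:G(\theta)\ge\ell+u\}\in[-\infty,\infty].
\]
The function $G$ is nonincreasing. At $\theta=\mu$ the argument of $\psi$ has mean $-\tanh a$, and
at $\theta=\mu-\delta_1$ it has mean $\tanh a$. In both cases its second moment is at most $1$.
Markov's inequality for $e^{G(\mu)}$ and Chebyshev's inequality for $G(\mu-\delta_1)$ give
\[
\Pr(T_0>\mu)\le e^{-\ell-u},\qquad
\Pr(T_0<\mu-\delta_1)\le\frac{n(b+\sinh b)^2}{u^2}=O(1/\ell).
\]
The last step uses $b\le\delta_1$, and $\delta^2=O(D(\delta))$ for bounded $\delta$.

\textbf{Step 2 (bounds in mean).}
Form $k=\lceil m\rceil$ disjoint blocks of $\lfloor n/k\rfloor$ observations, and let $U$ be a
median of the block means. Each block mean has variance at most $2k/n\le4\ell/n\le2\delta^2$. If
$|U-\mu|>x$, then at least $k/2$ block means are more than $x$ from $\mu$. A union bound over sets
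of blocks gives $\Pr(|U-\mu|>x)\le(3\delta/x)^k$. With $L=3e^{2K}$ and $k\ge2$,
\[
\Pr(|U-\mu|>L\delta)\le e^{-2\ell},\qquad \E(|U-\mu|-L\delta)^+\le L\delta e^{-2\ell}.
\]
Let $T$ be $T_0$ clipped to $[U-L\delta,U+L\delta]$. Always
$|T-\mu|\le2L\delta+(|U-\mu|-L\delta)^+$. When $|U-\mu|\le L\delta$, the value $T$ lies between
$T_0$ and $\mu$. Hence
\begin{align*}
\E(T-\mu)^+&\le2L\delta e^{-\ell-u}+3L\delta e^{-2\ell}=o(e^{-\ell}\delta),\\
\E(\mu-T)^+&\le\delta_1+2L\delta\cdot O(1/\ell)+3L\delta e^{-2\ell}=\delta_1+o(\delta).
\end{align*}
This proves Theorem~\ref{thm:score}. \qed

\section{Theorems~\ref{thm:report}, \ref{thm:select} and~\ref{thm:indep}(a) with Many Items}
\label{app:many}

Let $n\to\infty$ and $w\to0$. Put $\ell_j=-\log w_j$, $m_j=\min(n,\ell_j)$ and
$m=\min_jm_j\to\infty$. Fix $\varepsilon\in(0,1)$.

\paragraph{Upper Bounds.}
Apply Theorem~\ref{thm:score} to row $j$ with parameters $\sigma_j$ and $\ell_j$. The scale is the
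same $\delta$ for every row. Since $\sum_je^{-\ell_j}=1$, Lemma~\ref{lem:transfer} gives
$B,R\le(1+2\varepsilon)\delta$ under arbitrary dependence.

\paragraph{Lower Bounds.}
Let $\delta'=(1-\varepsilon)\delta$ and $2\sinh a_j=\delta'/\sigma_j$. All entries of the matrix
will be independent, with those of row $j$ in $\{\pm\sigma_j\cosh a_j\}$. A \emph{good} row has
mean $\delta'/2$ and a \emph{bad} row has mean $-\delta'/2$. Either way the variance is
$\sigma_j^2$. Under $P_0$ all rows are bad. Under $P_1$ one row $J$ is good, with $\Pr(J=j)=w_j$.

Let $L_j$ be the likelihood ratio of good to bad for row $j$. Then
$\log L_j=2a_j\sum_t\operatorname{sign}X_{jt}$. For a good row its mean is $nD(\delta'/\sigma_j)$,
which is at most $\ell_j-\varepsilon m_j/3$ by \eqref{eq:Dgap}. Its variance is
$4na_j^2/\cosh^2a_j\le2m_j$, because $2a^2\le\cosh^2a$ and $a\le\sinh a\cosh a$. Put
$u=\varepsilon m/6$. By Chebyshev's inequality, a good row has $w_jL_j>e^{-u}$ with probability at
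most $\eta=72/(\varepsilon^2m)\to0$.

A rule with selection probabilities $\phi_j$ finds $J$ with probability
\[
\sum_j\E_0[w_jL_j\phi_j]\le e^{-u}+\eta .
\]
Thus $R\ge(1-o(1))\delta'$.

Next, $dP_1/dP_0=\sum_jw_jL_j\ge S:=\sum_jw_jL_j\one\{w_jL_j\le e^{-u}\}$. Under $P_0$ the terms of
$S$ are independent, $1-\eta\le\E_0S\le1$, and $\Var_0S\le e^{-u}$. So
$d_{\rm TV}\le\E_0(1-S)^+\le\eta+e^{-u/2}$, and \eqref{eq:twoprior} gives $B\ge(1-o(1))\delta'$.

These laws belong to all three classes. Letting $\varepsilon\to0$ completes this case. \qed

\section{A Fixed Number of Items: Upper Bounds}\label{app:upper}

Put $q=2n$, $q'=q/(q-1)$, $U_j=\min_tX_{jt}$ and $W_j=U_j-\mu_j$. The argument for
\eqref{eq:order}, with $r=1$, gives
\begin{equation}\label{eq:W}
\E(W_j^+)^q\le\sigma_j^q,\qquad \E W_j^-\le\smax\sqrt n .
\end{equation}

\paragraph{Reporting.}
For $T=\max_jU_j$ we get $\E(T-\mu^*)^+\le(\sum_j\E(W_j^+)^q)^{1/q}\le s$ and
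$\E(\mu^*-T)^+\le\smax\sqrt n$. By \eqref{eq:s}, $B\le(1+o(1))\delta$.

\paragraph{Selection.}
Set
\[
h=s(q-1)^{-1/q},\qquad \tau=hq^{1/(q-1)},\qquad \lambda=\tau/q' .
\]
Draw $I$ from the probability vector $p$ that maximizes
$\sum_jp_jU_j-(\lambda/q')\sum_jp_j^{q'}$. This is the rule described after
Theorem~\ref{thm:select}. Let arm $1$ be best. The derivative of the objective at $p$ toward the
first vertex of the simplex is nonpositive, so
\[
U_1-\sum_jp_jU_j\le\lambda p_1^{q'-1}(1-p_1)-\lambda\sum_{j\ne1}p_j^{q'} .
\]
The first term on the right is largest at $p_1=1/q$, where it equals $h(q-1)^2/q^2$. Substituting
$U_j=\mu_j+W_j$,
\begin{equation}\label{eq:point}
\mu_1-\sum_jp_j\mu_j\le\frac{h(q-1)^2}{q^2}+W_1^-+\sum_{j\ne1}\bigl(W_j^+p_j-\lambda p_j^{q'}\bigr).
\end{equation}
By Young's inequality,
\[
\Delta_j:=\frac{(W_j^+)^q}{q\tau^{q-1}}-W_j^+p_j+\lambda p_j^{q'}\ge0,
\]
with equality only when $p_j=(W_j^+/\tau)^{q-1}$. Moreover $s^q/(q\tau^{q-1})=h(q-1)/q^2$ and
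$h(q-1)/q=c_ns$. Taking expectations in \eqref{eq:point} and using \eqref{eq:W},
\begin{equation}\label{eq:regret}
\E[\mu^*-\mu_I]\le c_ns+\smax\sqrt n-\E\sum_{j\ne1}\Delta_j .
\end{equation}
By \eqref{eq:s}, $R\le(c_n+o(1))\delta$. Neither bound restricts the dependence between arms. \qed

\section{A Fixed Number of Items: The Hyperplane Construction}\label{app:lower}

Fix $n$, an integer $d\ge1$, a number $\varepsilon>0$ and a prime $Q$. We will take $d=1$ for
reporting and $d=2n-1$ for selection. The limit $w\to0$ comes first, followed by $Q\to\infty$ and
$\varepsilon\to0$. Constants in $O(1/Q)$ depend only on $n$ and $d$. Define $h$ and $p_j$ by
\[
(s/h)^{2n}=d(1+\varepsilon)^{2n+1},\qquad p_j=\sigma_j^2/h^2 .
\]
Then $\sum_jp_j^n=d(1+\varepsilon)^{2n+1}$, and $\max_jp_j\to0$ by \eqref{eq:s}. Every score will be
$0$ or $h$. Arm $j$ meets its variance bound if it is constant or scores $h$ with probability at
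most $p_j$.

\subsection{Step 1: Tiers and Slabs}

Put $z_k=(1+\varepsilon)^k$. \emph{Tier} $k$ consists of the arms with
$1/z_k\le p_j<(1+\varepsilon)/z_k$. Let $M_k$ be its size, and consider only nonempty tiers. Their
least index tends to infinity, so
\begin{equation}\label{eq:geom}
\sum_kz_k^{-1/2}\to0 .
\end{equation}
Let $Q_k$ be the largest power of $Q$ not exceeding $\sqrt{z_k}$. Let $P_k$ be the least prime that
is at least $z_k/Q_k$, and put $N_k=Q_kP_k$. By the prime number theorem, eventually
$z_k\le N_k\le(1+\varepsilon)z_k$ for every tier. Arms of tier $k$ then have
$1/N_k\le p_j\le(1+\varepsilon)^2/N_k$, and
\[
\sum_kM_kN_k^{-n}\ge d(1+\varepsilon).
\]

A residue class $\rho$ modulo $Q_k$ defines a \emph{slab}
$\{x\in(\Z/N_k)^n:x_1\equiv\rho\bmod Q_k\}$, which has $N_k^n/Q_k$ points. Put
$b_k=\lceil N_k^{n-1/2}\rceil$. After $b_k+1$ arms are set aside, tier $k$ has enough arms to fill
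$d$ copies of
\[
e_k=\bigl\lfloor(M_k-b_k-1)^+Q_k/(dN_k^n)\bigr\rfloor
\]
slabs, with one arm per point. By \eqref{eq:geom}, eventually
\[
\sum_k\frac{e_k}{Q_k}\ge1+\varepsilon-\sum_k\Bigl(\frac{b_k+1}{N_k^n}+\frac1{Q_k}\Bigr)\ge1 .
\]

Go through the tiers in increasing order. Give tier $k$ a set of $e_k$ residue classes modulo $Q_k$
that are disjoint from those already given out, or all such classes if fewer remain. Earlier moduli
divide $Q_k$, so the uncovered part of $\Z$ is always a union of classes modulo $Q_k$. By the last
display, the process ends in a partition of $\Z$. Let $\pi_k$ be the density of the part given to
tier $k$. Then $\pi$ is a probability vector.

In each tier with $\pi_k>0$, assign the following roles by a uniformly random permutation of its
arms:
\begin{itemize}
\item one \emph{point arm} $(g,x)$ for each $g\in\{1,\dots,d\}$ and each point $x$ of the tier's
  slabs;
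\item $b_k$ \emph{masking arms};
\item one \emph{spare arm}.
\end{itemize}
All other arms always score $0$. The permutations are independent. They belong to the prior and are
drawn once, before the items.

\subsection{Step 2: The Law of an Item}

Let $N$ be the least common multiple of the $N_k$. An item draws $d$ independent affine functions
\[
f_g(x)=a_{g0}+a_{g1}x_1+\dots+a_{gn}x_n,
\]
with independent uniform coefficients in $\Z/N$. The point arm $(g,x)$ of tier $k$ scores $h$ exactly
when $f_g(x)\equiv0\bmod N_k$. A masking arm of tier $k$ scores $h$ with probability $1/N_k$,
independently of everything else. Spare arms score $0$. There are two optional modifications.
\begin{itemize}
\item \emph{Flattening:} the term $a_{g1}x_1$ is omitted from each $f_g$.
\item \emph{Planting:} the prior draws a tier $K_0\sim\pi$, and the spare arm of that tier always
  scores $h$.
\end{itemize}

In every version, point arms and masking arms score $h$ with probability $1/N_k\le p_j$. So the
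variance bounds hold, and all arms except a planted one have mean $o(h)$, uniformly.

The event that a point arm scores $h$ is a subgroup of the finite group of coefficients. The index
of an intersection of two subgroups is at most the product of their indices. Hence any two point
arms are nonnegatively correlated. All other pairs are independent, so these laws lie in the class
$\Cov\ge0$.

\subsection{Step 3: The Pattern Counts}

For each $g$, the $n$ items give an $n\times(n+1)$ matrix of coefficients. Call the sample
\emph{generic} if every square minor of each of these $d$ matrices is a unit modulo $N$. A given
minor vanishes modulo a prime factor $p$ of $N$ with probability at most $n/p$. Since
$P_k\ge\sqrt{z_k}$, the sample is generic with probability $1-O(1/Q)-o(1)$.

Assume it is generic, and fix $g$ and a slab of tier $k$. For $S\subseteq[n]=\{1,\dots,n\}$, count
the points of the slab whose arms score $h$ on every item in $S$.
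\begin{itemize}
\item If $S\ne[n]$, the $|S|$ equations determine $|S|$ of the variables $x_2,\dots,x_n$ uniquely
  from the remaining variables. The count is $N_k^{n-|S|}/Q_k$, with or without flattening.
\item If $S=[n]$ and there is no flattening, the equations have one solution modulo $N$. Its first
  coordinate lies in exactly one class of the partition from Step~1. So over all tiers, exactly one
  point arm with index $g$ scores $h$ on every item. Call its tier $K_g$.
\item If $S=[n]$ and the law is flattened, the count is $0$. A solution would put
  $(1,x_2,\dots,x_n)$ in the kernel of an invertible matrix.
\end{itemize}
The definition of $K_g$ makes sense whenever the linear part of the system is invertible. Given
such a linear part, the solution is uniform, because the constant terms are. If the linear part is
not invertible, define $K_g$ by an independent draw from $\pi$. Then $K_0,K_1,\dots,K_d$ are i.i.d.\
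with law $\pi$.

Let $H_k(S)$ be the number of arms of tier $k$ that score $h$ on exactly the items in $S$. Let
$G_k(S)$ be the same count for the masking arms alone. By inclusion--exclusion, a generic sample has
\begin{equation}\label{eq:hist}
H_k=H_k^0+G_k+\#\{1\le g\le d:K_g=k\}\,\alpha+\one\{K_0=k\}\,\beta ,
\end{equation}
where
\[
\alpha(S)=(-1)^{n-|S|},\qquad \beta=\one_{[n]}-\one_\emptyset .
\]
Here $\one_S$ is the unit vector at the pattern $S$, and $H_k^0$ is a nonrandom vector that is the
same in all versions. Flattening removes the $\alpha$ term. The $\beta$ term is present only with
planting. Write $\tilde H=(\tilde H_k)_k$ for the right side of \eqref{eq:hist}, which is defined
whether or not the sample is generic.

\subsection{Step 4: Masking}

The vectors $G_k$ are multinomial, independent of each other and of $K_0,\dots,K_d$. We claim that,
uniformly over tiers with $\pi_k>0$,
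\begin{equation}\label{eq:mask}
d_{\rm TV}(G_k+\alpha,\;G_k+\beta)\to0 .
\end{equation}
We have $\alpha-\beta=\sum_{\emptyset\ne S\subsetneq[n]}(-1)^{n-|S|}(\one_S-\one_\emptyset)$. By the
triangle inequality it suffices to treat one shift $\one_S-\one_\emptyset$.

Condition on all entries of $G_k$ other than those at $S$ and $\emptyset$. Then $G_k(S)$ is
binomial, with success probability $1/(1+(N_k-1)^{|S|})\in[N_k^{1-n},N_k^{-1}]$. With probability
$1-o(1)$ the number of trials is at least $b_k/2$, since a masking arm has the empty pattern with
probability at least $1-n/N_k$. The binomial variance is then at least $\sqrt{N_k}/4\to\infty$. By
unimodality, the distance between a binomial law and its unit shift is its largest atom, which
tends to $0$ as the variance grows. This proves \eqref{eq:mask}.

\subsection{Step 5: The Lower Bounds}

Because roles are randomly permuted, the score matrix is uniform among the matrices with pattern
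counts $H=(H_k)_k$, conditionally on $H$, the coefficients and the $K_g$. Given the matrix as well,
a planted arm is uniform among the rows $(h,\dots,h)$ of tier $K_0$.

\paragraph{Reporting.}
Take $d=1$. Under the first prior use neither modification, so $\mu^*=o(h)$. Under the second use
both, so $\mu^*=h$. Couple $K_1$ under the first prior with $K_0$ under the second. By
\eqref{eq:hist} and \eqref{eq:mask}, the two laws of $H$ are within $O(1/Q)+o(1)$ in total
variation, and hence so are the two laws of the matrix. Now \eqref{eq:twoprior} gives
\[
B\ge h\,(1-O(1/Q)-o(1)).
\]
Let $Q\to\infty$ and $\varepsilon\to0$, so that $h/s\to1$. With \eqref{eq:s} and
Appendices~\ref{app:many} and~\ref{app:upper}, this proves Theorem~\ref{thm:report}. \qed

\paragraph{Selection.}
Take $d=2n-1$, with planting and without flattening. Fix a rule. Let $\phi_k(H)$ be the conditional
probability, given $H$, that it selects a row $(h,\dots,h)$ of tier $k$. Set $\phi_k=0$ at
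impossible values of $H$. Then $\sum_k\phi_k\le1$.

Put $\nu_k=\#\{0\le g\le d:K_g=k\}$. In a generic sample, tier $k$ has at least $\nu_k$ such rows.
So the rule finds the planted arm with probability at most
\[
\E\bigl[\phi_{K_0}(\tilde H)/\nu_{K_0}\bigr]+O(1/Q)+o(1).
\]
Exchanging $K_0$ and $K_g$ preserves $\nu$ and the joint law of the $K$'s. It changes $\tilde H$ by
$\pm(\alpha-\beta)$ in at most two tiers. By \eqref{eq:mask}, for each $g$,
\[
\E\bigl[\phi_{K_0}(\tilde H)/\nu_{K_0}\bigr]=\E\bigl[\phi_{K_g}(\tilde H)/\nu_{K_g}\bigr]+o(1).
\]
Average over $g=0,\dots,d$ and use $\sum_g\phi_{K_g}/\nu_{K_g}\le\sum_k\phi_k\le1$. The planted arm
is found with probability at most $1/(2n)+O(1/Q)+o(1)$. Any other choice loses $h-o(h)$, so
\[
R\ge h\Bigl(1-\frac1{2n}-O(1/Q)-o(1)\Bigr).
\]
Let $Q\to\infty$ and $\varepsilon\to0$. Then $h/s\to(2n-1)^{-1/(2n)}$, and
$\liminf R/s\ge c_n$. With \eqref{eq:s} and Appendices~\ref{app:many} and~\ref{app:upper}, this
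proves Theorem~\ref{thm:select}. \qed

\section{Independent Noise, Averages and the Corollaries}\label{app:indep}

\subsection{Lower Bounds in Theorem~\ref{thm:indep}(b) and Proposition~\ref{prop:avg}}

Let the observations $Y_1,\dots,Y_M$ be independent under $P_0$, with $P_0(Y_j=y_j)=t_j>0$ for some
fixed values $y_j$. Put $\Lambda'=\sum_jt_j$ and $A=\#\{j:Y_j=y_j\}$. Under $P_1$, draw $J$ with
$\Pr(J=j)=t_j/\Lambda'$ and replace $Y_J$ by $y_J$. Then $dP_1/dP_0=A/\Lambda'$, and a rule with
selection probabilities $\phi_j$ finds $J$ with probability
\[
\frac1{\Lambda'}\sum_j\E_0[\phi_j\one\{Y_j=y_j\}]\le\frac{P_0(A\ge1)}{\Lambda'} .
\]
Suppose $\max_jt_j\to0$ and $\Lambda'\to\Lambda$, so that $A$ is asymptotically Poisson under $P_0$.
Suppose also that the replaced arm has mean $h$ and all other arms have mean $o(h)$. Then
\begin{equation}\label{eq:poisson}
R\ge h\Bigl(1-\frac{1-e^{-\Lambda}}\Lambda-o(1)\Bigr),
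\qquad\text{and for }\Lambda=1,\quad B\ge h(1-1/e-o(1)).
\end{equation}
The second bound is \eqref{eq:twoprior} with $1-d_{\rm TV}=\E_0\min(1,A/\Lambda')$.

For Theorem~\ref{thm:indep}(b), take $h=s\Lambda^{-1/(2n)}$. Let $X_{jt}$ be $h$ with probability
$\sigma_j^2/h^2$ and $0$ otherwise, all independently. Let $Y_j$ be row $j$ and
$y_j=(h,\dots,h)$. Then $\Lambda'=\Lambda$, and \eqref{eq:poisson} and \eqref{eq:s} give both lower
bounds.

For Proposition~\ref{prop:avg}, take $h=\sqrt{V/\Lambda}$. Let $X_{jt}$ be $nh$ with probability
$\rho_j=\sigma_j^2/(nh)^2$ and $0$ otherwise, all independently. Let $Y_j$ be the row average and
$y_j=h$. We have $n\rho_j=\Lambda\sigma_j^2/\sum_i\sigma_i^2\to0$ uniformly, and
$t_j=n\rho_j(1-\rho_j)^{n-1}$. So $\Lambda'\to\Lambda$ and the means $hn\rho_j$ are $o(h)$. In both
applications the replaced arm scores $h$ on every item. \qed

\subsection{The Strict Inequality in Theorem~\ref{thm:indep}(b)}

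Fix $n$, scale so that $s=1$, and use the rule and notation of Appendix~\ref{app:upper}. If the
strict inequality fails, the regret of this rule tends to $c_n$ along a sequence of independent
laws with $\smax\to0$. By \eqref{eq:regret}, $\E\sum_{j\ne1}\Delta_j\to0$.

Put $y_j=(W_j^+/\tau)^{q-1}$. Each $\Delta_j$ is the same continuous function of
$(y_j,p_j)\in[0,\infty)\times[0,1]$. It vanishes only on the diagonal and tends to infinity with
$y_j$. Hence $\max_{j\ne1}|y_j-p_j|\to0$ in probability. For any $\eta>0$ it follows that, with
probability tending to one, at most $1/\eta$ of the events $\{y_j>2\eta\}$, $j\ne1$, occur.

These events are independent, and by \eqref{eq:W} their probabilities tend to $0$ uniformly. If the
sum of their probabilities did not tend to $0$, then along a subsequence the count over some
subfamily would converge to a Poisson law with positive mean. Such a law exceeds $1/\eta$ with
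positive probability, which is impossible. So $\max_{j\ne1}y_j\to0$, and then
$\max_{j\ne1}p_j\to0$, in probability.

Consequently $\E\sum_{j\ne1}p_j^{q'}\to0$. H\"older's inequality and \eqref{eq:W} give
$\E\sum_{j\ne1}W_j^+p_j\to0$. By \eqref{eq:point} the regret is at most $(1-1/q)c_n+o(1)$, a
contradiction. \qed

\subsection{Corollaries~\ref{cor:equal} and~\ref{cor:all}}

Corollary~\ref{cor:equal} is the case $w=1/M$ of Theorems~\ref{thm:report} and~\ref{thm:select},
combined with \eqref{eq:Dasym}.

For Corollary~\ref{cor:all}, note that $\inf_nnD(n^{-1/2})>0$. Iterating \eqref{eq:Dgap} with
$\varepsilon=1/2$ shows that for every $A>0$ there is $C_A$ such that
\begin{equation}\label{eq:double}
nD(C_Ax)\ge nD(x)+A\qquad\text{for all $n$ and all }x\ge n^{-1/2}.
\end{equation}
We have $\kappa_n\ge0.4$ for all $n$, by taking $\Lambda=2$. Theorems~\ref{thm:report}
to~\ref{thm:indep} and the subsequence argument of Appendix~\ref{app:regimes} therefore give a
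universal integer $K\ge2$ such that $w\le1/K$ implies $B,R\in[\delta/3,2\delta]$ in every class.

\emph{Upper bound.} Append $K$ exact copies of a row with variance bound $\smax^2$. This does not
change $\mu^*$, and the enlarged problem has $w\le1/K$. At the scale
$\delta_0=\max(\delta,\smax/\sqrt n)$, the enlarged sum in \eqref{eq:delta} is at most $K+1$. By
\eqref{eq:double} its root is at most $C_{\log(K+1)}\delta_0$. Apply the upper bound for arbitrary
dependence to the enlarged problem.

\emph{Lower bound.} Let an arm with bound $\smax^2$ be Gaussian with that variance and with mean
$\pm\smax/\sqrt n$, and let all other arms be $0$. The two laws of the data have a fixed total
variation distance less than $1$. So $B$ and $R$ are at least a universal multiple of
$\smax/\sqrt n$. If $w\le1/K$, they are also at least $\delta/3$. If $w>1/K$, then
$nD(\delta/\smax)<\log K$, and \eqref{eq:double} gives $\delta\le C_{\log K}\smax/\sqrt n$. \qed

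\end{document}
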